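# Regularized Line Search Filter Methods: Local Convergence without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local theory of the Wächter–Biegler filter method assumes linearly independent constraint gradients, and it does not follow the barrier version as the barrier parameter tends to zero. We address both limitations by analyzing Newton steps with a dual regularization.

For equality constrained problems we give a variant with repeated second order corrections. If its iterates tend to a second order sufficient KKT point and a Dennis–Moré condition holds, then it eventually takes full steps and converges Q-superlinearly, whatever the rank of the Jacobian.

For problems with bounds we study the basic iteration of IPOPT with exact Lipschitz Hessians, near a strictly complementary, second order sufficient KKT point with at least one active bound. For small barrier parameters, the filter accepts every Newton step without correction and convergence is R-superlinear in each of three cases: without regularization, under linear independence; with regularization, under an explicit bound on the multipliers; and with regularization and a slightly looser feasibility tolerance, under no further condition.

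**Keywords:** nonlinear programming – filter method – line search – degenerate constraints – barrier method – Maratos effect – local convergence

## 1 Introduction

The filter of Fletcher and Leyffer [3] judges a trial point by two numbers, its objective value and its constraint violation. Wächter and Biegler built a line search method on this idea [17] and proved that second order corrections make it superlinearly convergent [16]. Other remedies for the Maratos effect put the Lagrangian into the filter [14] or make the filter nonmonotone [12].

Two gaps separate the result of [16] from the solver IPOPT [18] that grew out of it. First, the analysis needs linearly independent constraint gradients. This fails for models with redundant equations or complementarity constraints. IPOPT reacts to a singular system by regularizing its dual block, but the resulting step no longer satisfies the linearized constraints, a property on which the proofs in [16] depend. Second, IPOPT is a barrier method. Applied to it, the theorem of [16] describes the tail of an infinite run on one barrier problem, whereas the solver leaves each barrier problem after a few iterations.

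In this paper we prove one theorem for each situation.

- **Theorem 1** concerns equality constraints. Under the second order sufficient condition and no constraint qualification, the ordinary objective–infeasibility filter accepts full regularized steps, provided that second order corrections may be repeated. As in [16], we assume convergence of the iterates and a Dennis–Moré condition. An example shows that no fixed number of corrections works throughout a neighborhood of the solution.
- **Theorem 2** concerns the barrier method with decreasing barrier parameter. It assumes exact Lipschitz Hessians, second order sufficiency, strict complementarity, and at least one active bound. Here the Maratos effect disappears, and no correction is ever computed near the solution. The theorem covers the iteration of [18] at regular solutions. If the regularization is always applied, it also covers degenerate solutions whose multipliers satisfy an explicit bound. If one exponent in the barrier stopping test is lowered as well, that bound is not needed.

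Much is known about the steps themselves. Regularized steps are those of stabilized SQP [19], which converges superlinearly without constraint qualifications [2, 7, 9]. Its globalizations use primal-dual merit functions or tests on the KKT residual [5, 10]. Closest to Theorem 1 is the method of Shen, Zhang, and Liu [13], which has a filter and converges superlinearly without a constraint qualification, but is formulated in the primal and dual variables together. A filter on objective and infeasibility faces an additional obstacle, because stabilized steps need not improve the primal variables. Wu, Wang, and Hu [20] recently showed that the primal error can increase infinitely often, and repaired this in a local method by modifying the multiplier update.

For barrier methods, fast convergence of the steps is established in [1, 6, 8] for regular problems and in [11, 15, 21] for degenerate ones. To our knowledge, it has not been shown that the filter line search of [18] lets these steps pass as the barrier parameter tends to zero, even in the regular case. All our results are local.

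Section 2 recalls the acceptance tests. Section 3 introduces the regularized method, and Section 4 analyzes it. Section 5 treats the barrier method.

*Notation.* We write $v^{(i)}$ for the components of a vector, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm. The norm $\|\cdot\|_\theta$ is a fixed $\ell_p$-norm, so that $\|\cdot\|_\theta\ge\|\cdot\|_\infty$. The constant $C$ and the constants in $O(\cdot)$ do not depend on the iteration, and $C$ may change from line to line.

## 2 The Filter Acceptance Tests

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}$$

with smooth functions $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. Let $g=\nabla f$, $A=\nabla c$, $\mathcal L(x,\lambda)=f(x)+c(x)^T\lambda$, and $\theta(x)=\|c(x)\|_\theta$. The KKT residual is

$$r(x,\lambda):=\|g(x)+A(x)\lambda\|+\|c(x)\|. \tag{2}$$

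Subscripts $k$ and $*$ indicate evaluation at an iterate and at the solution. Given a symmetric approximation $H_k$ of $\nabla^2_{xx}\mathcal L$, the method of [17] solves

$$H_kd_k+A_k\lambda_k^+=-g_k,\qquad A_k^Td_k=-c_k, \tag{3}$$

and backtracks along $d_k$. A trial point $\bar x$ comes with a step size $\alpha$ and a *slope* $\sigma$, which in [17] is $g_k^Td_k$. If the switching condition

$$\sigma<0\quad\text{and}\quad \alpha(-\sigma)^{s_f}>\kappa_s\,\theta(x_k)^{s_\theta} \tag{4}$$

holds, then $\bar x$ must satisfy the Armijo condition

$$f(\bar x)\le f(x_k)+\eta_f\,\alpha\,\sigma. \tag{5}$$

Otherwise it must satisfy

$$\theta(\bar x)\le(1-\gamma_\theta)\theta(x_k)\quad\text{or}\quad f(\bar x)\le f(x_k)-\gamma_f\theta(x_k). \tag{6}$$

The constants satisfy $\gamma_\theta,\gamma_f\in(0,1)$, $\eta_f\in(0,\frac12)$, $\kappa_s>0$, and $s_f>s_\theta>0$. We do not need the stronger requirement $s_f>2s_\theta$ of [16].

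We call $\bar x$ *acceptable* if it passes the applicable test and $(\theta(\bar x),f(\bar x))$ lies outside the filter $\mathcal F_k$. The filter starts as $\mathcal F_0=\{(\theta,f):\theta\ge\theta_{\max}\}$, where $\theta_{\max}>\theta(x_0)$. Unless a step is accepted through (4) and (5), the filter is enlarged by $\mathcal G(x_k)$, where

$$\mathcal G(x):=\{(\theta,f):\ \theta\ge(1-\gamma_\theta)\theta(x),\ \ f\ge f(x)-\gamma_f\theta(x)\}. \tag{7}$$

If (3) is singular or the step size becomes too small, a restoration phase supplies the next iterate.

Under the assumptions of [17], feasible points never enter the filter. In Sections 3 and 4 we impose this as a rule, so that

$$\Theta_k:=\inf\{\theta:(\theta,f)\in\mathcal F_k\}>0\quad\text{for all }k. \tag{8}$$

## 3 Regularized Steps and Repeated Corrections

Choose $\delta_k>0$ and define a first trial pair by

$$\begin{pmatrix}x_{k,0}\\ \lambda_{k,0}\end{pmatrix}=\begin{pmatrix}x_k\\ \lambda_k\end{pmatrix}-K_k^{-1}\begin{pmatrix}g_k+A_k\lambda_k\\ c_k\end{pmatrix},\qquad K_k:=\begin{bmatrix}H_k&A_k\\ A_k^T&-\delta_kI\end{bmatrix}. \tag{9}$$

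Second order corrections reuse the factorization, as in options (SOC-2) and (SOC-4) of [16]:

$$\begin{pmatrix}x_{k,p+1}\\ \lambda_{k,p+1}\end{pmatrix}=\begin{pmatrix}x_{k,p}\\ \lambda_{k,p}\end{pmatrix}-K_k^{-1}\begin{pmatrix}0\\ c(x_{k,p})\end{pmatrix}. \tag{10}$$

Let $u_{k,p}:=x_{k,p}-x_k$. Adding the first block rows of these systems gives

$$H_ku_{k,p}+g_k+A_k\lambda_{k,p}=0\quad\text{for all }p. \tag{11}$$

Regularization causes a Maratos effect of its own, even for one linear constraint.

**Example.** Minimize $x^{(1)}+\frac12\|x\|^2$ over $\mathbb R^2$ subject to $x^{(1)}=0$. The solution is $x_*=0$ with $\lambda_*=-1$. Take $x_k=(0,t)$, $\lambda_k=-1-\xi$, $H_k=I$, and $\delta_k\ge|\xi|$. Then

$$x_{k,p}=\Big(\xi\big(\tfrac{\delta_k}{1+\delta_k}\big)^{p+1},\ 0\Big).$$

Fix $\bar p$ and any $\xi>0$. If $t\ne0$ is small enough, then all of $x_{k,0},\dots,x_{k,\bar p}$ increase both $f$ and $\theta$. For small $\xi<0$ and much smaller $|t|$, the point $x_{k,0}$ decreases $f$, although it is much farther from $x_*$ than $x_k$ is.

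Because of the first observation, we do not limit the number of corrections in advance. Because of the second, we only accept a trial point that satisfies

$$\theta(x_{k,p})\le r_k\|u_{k,p}\|. \tag{12}$$

Finally, $g_k^Tu_{k,p}$ is distorted by the regularization and by the corrections. We therefore use the slope

$$\sigma_{k,p}:=c_k^T\lambda_{k,p}-u_{k,p}^TH_ku_{k,p}. \tag{13}$$

For the unregularized step (3), this expression equals $g_k^Td_k$.

**Algorithm I**

*Given:* A starting pair $(x_0,\lambda_0)$ and the constants of Section 2.

1. *Initialize.* Set up $\mathcal F_0$ and let $k\leftarrow0$.
2. *Test optimality.* Stop if $r(x_k,\lambda)=0$ for some $\lambda$.
3. *Compute the regularized step.* Choose $H_k$ and $\delta_k>0$. If $K_k$ is singular, go to Step 5. Otherwise compute (9) and let $p\leftarrow0$.
4. *Correction loop.*
   - 4.1. If (12) holds and $x_{k,p}$ is acceptable with $\alpha=1$ and $\sigma=\sigma_{k,p}$, set $(x_{k+1},\lambda_{k+1}):=(x_{k,p},\lambda_{k,p})$ and go to Step 6.
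   - 4.2. If $\theta(x_{k,p})\le\|u_{k,p}\|^3$, or if $p\ge1$ and $\theta(x_{k,p})>\frac12\theta(x_{k,p-1})$, go to Step 5.
   - 4.3. Compute (10), let $p\leftarrow p+1$, and return to Step 4.1.
5. *Fall back.* Obtain $x_{k+1}$ by the backtracking line search or the restoration phase of [17], and choose $\lambda_{k+1}$.
6. *Update.* Update the filter as in Section 2, let $k\leftarrow k+1$, and return to Step 2.

The loop in Step 4 is always finite. Otherwise $\theta(x_{k,p})$ would decrease geometrically, so the trial pairs would converge, and $\|u_{k,p}\|^3<\theta(x_{k,p})$ would give $x_{k,p}\to x_k$. Then $x_k$ would be feasible and, by (11), a KKT point, which Step 2 excludes.

## 4 Local Convergence Analysis

**Assumptions L.** *Algorithm I generates an infinite sequence with $(x_k,\lambda_k)\to(x_*,\lambda_*)$, and:*

- (L1) *$f$ and $c$ are of class $C^2$ near $x_*$.*
- (L2) *$r(x_*,\lambda_*)=0$, and $W_*:=\nabla^2_{xx}\mathcal L(x_*,\lambda_*)$ is positive definite on the null space of $A_*^T$.*
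- (L3) *The $H_k$ are bounded and, for large $k$, uniformly positive definite on the null space of $A_*^T$. Moreover, $(H_k-W_*)(x_k-x_*)=o(\|x_k-x_*\|)$.*
- (L4) *$\delta_k\to0$ and $r_k=O(\delta_k)$.*

Nothing is assumed about the rank of $A(x)$ at or near $x_*$. Assumption (L3) contains the Dennis–Moré condition, stated along the error rather than along the step, and it holds for $H_k=\nabla^2_{xx}\mathcal L(x_k,\lambda_k)$. Assumption (L4) holds for $\delta_k=r_k^\kappa$ with $0<\kappa\le1$.

Let $P$ be the orthogonal projector onto the null space of $A_*$. Then $PA_*^T=0$, and the set of multipliers is $\Lambda=\lambda_*+\operatorname{range}P$. The first two lemmas collect estimates of a kind familiar from stabilized SQP [7, 9, 19]. We prove them in the form that we need.

**Lemma 1.** *Let $A_*$ be any matrix, let $P$ be the orthogonal projector onto its null space, and let $M\ge1$. Let $H$ be symmetric with $\|H\|\le M$ and $v^THv\ge\|v\|^2/M$ whenever $A_*^Tv=0$. Then, with $C$ depending only on $A_*$ and $M$,*

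$$\|d\|+\|(I-P)y\|\le C\big(\|Hd+A_*y\|+\|A_*^Td\|\big)\quad\text{for all }d,y. \tag{14}$$

*If $\delta>0$ is sufficiently small and $\|A-A_*\|\le M\delta$, then the system*

$$Hd+Ay=a,\qquad A^Td-\delta y=b \tag{15}$$

*has a unique solution, and*

$$\|d\|+\|(I-P)y\|\le C(\|a\|+\|b\|),\qquad \|y\|\le C(\|a\|+\|b\|)+\|Pb\|/\delta. \tag{16}$$

**Proof.** Split $d=v+v'$ orthogonally, with $v$ the projection of $d$ onto the null space of $A_*^T$. Then $\|v'\|\le C\|A_*^Td\|$. The identity $v^THv=v^T(Hd+A_*y)-v^THv'$ bounds $\|v\|$. Together with $\|(I-P)y\|\le C\|A_*y\|$, this gives (14).

Applying $P$ to the second equation in (15) yields

$$\delta Py=P(A-A_*)^Td-Pb, \tag{17}$$

and hence $\|Py\|\le M\|d\|+\|Pb\|/\delta$. By (14) and (15),

$$\|d\|+\|(I-P)y\|\le C\big(\|a\|+\|b\|+\delta\|d\|+\delta\|y\|\big).$$

Here $\delta\|y\|\le\delta\|(I-P)y\|+M\delta\|d\|+\|b\|$. For small $\delta$, the terms with a factor $\delta$ can be moved to the left. This proves (16), and the case $a=0$, $b=0$ shows that the system is nonsingular. □

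**Lemma 2.** *Suppose (L1) and (L2) hold. There is $\beta>0$ such that, for $(x,\lambda)$ near $(x_*,\lambda_*)$ and $e=x-x_*$,*

$$C^{-1}r(x,\lambda)\le\|e\|+\operatorname{dist}(\lambda,\Lambda)\le C\,r(x,\lambda), \tag{18a}$$

$$Pc(x)=O(\|e\|^2), \tag{18b}$$

$$f(x)-f_*=\tfrac12e^TW_*e-\lambda_*^Tc(x)+o(\|e\|^2), \tag{18c}$$

$$\tfrac12e^TW_*e\ge\beta\|e\|^2-\theta(x). \tag{18d}$$

**Proof.** As $(x,\lambda)\to(x_*,\lambda_*)$, we have

$$g(x)+A(x)\lambda=W_*e+A_*(\lambda-\lambda_*)+o(\|e\|),\qquad c(x)=A_*^Te+O(\|e\|^2).$$

Since $\operatorname{dist}(\lambda,\Lambda)=\|(I-P)(\lambda-\lambda_*)\|$, these expansions and (14) with $H=W_*$ give (18a) and (18b). Equation (18c) is the Taylor expansion of $\mathcal L(\cdot,\lambda_*)$.

By (L2) there are $\beta,\rho>0$ with $\frac12e^TW_*e\ge2\beta\|e\|^2-\rho\|A_*^Te\|^2$ for all $e$. Near $x_*$ we have $\rho\|A_*^Te\|^2\le C(\theta(x)^2+\|e\|^4)\le\theta(x)+\beta\|e\|^2$, which proves (18d). □

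Let $e_k:=x_k-x_*$, which is nonzero by Step 2. Let $\bar\lambda_k$ be the projection of $\lambda_k$ onto $\Lambda$, and set

$$\epsilon_k:=r_k+\frac{\|g_k+A_k\bar\lambda_k-H_ke_k\|}{\|e_k\|}. \tag{19}$$

Since $g_*+A_*\bar\lambda_k=0$ and $\bar\lambda_k\to\lambda_*$, we have $g_k+A_k\bar\lambda_k=W_*e_k+o(\|e_k\|)$. Thus (L3) gives $\epsilon_k\to0$. We abbreviate $e_{k,p}:=x_{k,p}-x_*$ and $\theta_{k,p}:=\theta(x_{k,p})$.

Without a constraint qualification, the corrections need not reduce the infeasibility to zero at a linear rate. The next lemma shows that they do reduce it quickly until it is far below $\|e_k\|^2$.

**Lemma 3.** *Suppose Assumptions L hold. For large $k$, the matrix $K_k$ is nonsingular, and all trial pairs generated in iteration $k$ satisfy, uniformly in $p$,*

$$\theta_{k,0}=O(\delta_kr_k),\qquad \|u_{k,p}\|+\|\lambda_{k,p}-\lambda_k\|=O(r_k), \tag{20a}$$

$$\|e_{k,p}\|+\operatorname{dist}(\lambda_{k,p},\Lambda)=O(\theta_{k,p}+\epsilon_k\|e_k\|), \tag{20b}$$

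$$\theta_{k,p+1}=O(\delta_k\theta_{k,p}+\epsilon_k^2\|e_k\|^2). \tag{20c}$$

**Proof.** By (18a) and (L4), $A_k-A_*=O(r_k)=O(\delta_k)$, so Lemma 1 applies to $K_k$.

*To (20a):* By (18b), $Pc_k=O(\delta_kr_k)$. Hence the step $(d,y)$ in (9) is $O(r_k)$ by (16), and

$$c(x_{k,0})=\delta_ky+O(\|d\|^2)=O(\delta_kr_k).$$

If $x_{k,p}$ is generated, then Step 4.2 ensures $\theta_{k,i}\le2^{-i}\theta_{k,0}$ for $i<p$. By (16), the correction computed at $x_{k,i}$ is $O(\theta_{k,i}/\delta_k)$. The corrections therefore sum to $O(r_k)$.

*To (20b):* Equation (11) can be written as

$$H_ke_{k,p}+A_*(\lambda_{k,p}-\bar\lambda_k)=(H_ke_k-g_k-A_k\bar\lambda_k)-(A_k-A_*)(\lambda_{k,p}-\bar\lambda_k).$$

By (18a) and (20a), $\lambda_{k,p}-\bar\lambda_k=O(r_k)$, so the right hand side is $O(\epsilon_k\|e_k\|)$. Moreover, $A_*^Te_{k,p}=O(\theta_{k,p}+\|e_{k,p}\|^2)$. Now apply (14). The quadratic term can be moved to the left because $e_{k,p}=O(r_k)$.

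*To (20c):* Let $(d,y)$ be the correction computed at $x_{k,p}$. By (16) and (18b),

$$d=O(\theta_{k,p}),\qquad \delta_ky=O(\delta_k\theta_{k,p}+\|e_{k,p}\|^2).$$

Therefore

$$c(x_{k,p+1})=\delta_ky+(A(x_{k,p})-A_k)^Td+O(\|d\|^2)=O(\delta_k\theta_{k,p}+\|e_{k,p}\|^2).$$

Inserting (20b) and $\theta_{k,p}=O(\delta_k)$ completes the proof. □

The analysis in [16] compares the decrease of a penalty function with that of its quadratic model. We compare function values with $f_*$ instead, which does not require the linearized constraints to hold.

**Lemma 4.** *Suppose Assumptions L hold. There is $\tau\in(0,\frac12]$ such that, for all large $k$, we have $2\tau\|e_k\|\le r_k$, and every point $\bar x$ with*

$$\theta(\bar x)\le\tau\|e_k\|^2,\qquad\|\bar x-x_*\|\le\tau\|e_k\| \tag{21}$$

*has the following properties.*

- (i) *$(\theta(\bar x),f(\bar x))\notin\mathcal G(x_k)$. In particular, (6) holds.*
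- (ii) *If $\bar x=x_{k,p}$ and (4) holds for $\alpha=1$ and $\sigma=\sigma_{k,p}$, then (5) holds.*

**Proof.** The inequality $2\tau\|e_k\|\le r_k$ holds for small $\tau$ by (18a). The constants below do not depend on $\tau$. By (18c) and (21), $f(\bar x)-f_*=O(\tau\|e_k\|^2)$.

*To (i):* Suppose $\theta(\bar x)\ge(1-\gamma_\theta)\theta(x_k)$. Then $\theta(x_k)=O(\tau\|e_k\|^2)$, and (18c) and (18d) give

$$f(x_k)-\gamma_f\theta(x_k)-f(\bar x)\ge(\beta-C\tau-o(1))\|e_k\|^2.$$

This is positive for small $\tau$ and large $k$.

*To (ii):* The $\lambda_{k,p}$ are bounded by (20a), so $\sigma_{k,p}=O(\theta(x_k)+\|e_k\|^2)$. Since $s_f>s_\theta$, condition (4) implies $\theta(x_k)=o(\theta(x_k)+\|e_k\|^2)$, and hence $\theta(x_k)=o(\|e_k\|^2)$. From $u_{k,p}=-e_k+O(\tau\|e_k\|)$ and (L3) we obtain

$$\sigma_{k,p}=-e_k^TW_*e_k+(O(\tau)+o(1))\|e_k\|^2.$$

With (18c) it follows that

$$f(x_k)+\eta_f\sigma_{k,p}-f(\bar x)=(\tfrac12-\eta_f)\,e_k^TW_*e_k+(O(\tau)+o(1))\|e_k\|^2.$$

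By (18d), this is positive for small $\tau$ and large $k$. □

**Theorem 1.** *Suppose Assumptions L hold. Then for all large $k$ the new iterate is accepted in Step 4.1, so that neither backtracking nor restoration occurs, and*

$$\|x_{k+1}-x_*\|+\operatorname{dist}(\lambda_{k+1},\Lambda)=O(\epsilon_k\|x_k-x_*\|). \tag{22}$$

*In particular, $x_k\to x_*$ and $r_k\to0$ Q-superlinearly. If $H_k=\nabla^2_{xx}\mathcal L(x_k,\lambda_k)$ and the second derivatives are Lipschitz near $x_*$, then $r_{k+1}=O(r_k^2)$.*

**Proof.** Fix $\tau$ from Lemma 4, and call a trial point *good* if $\theta_{k,p}\le\tau\|e_k\|^2$. Choose $k_1$ so large that Lemmas 3 and 4 and the following three statements hold for $k\ge k_1$.

(a) *A good point satisfies (21) and (12).* By (20b), $\|e_{k,p}\|=o(\|e_k\|)$, which gives (21). Then $\|u_{k,p}\|\ge\frac12\|e_k\|$, and so $\theta_{k,p}\le\frac12r_k\|e_k\|\le r_k\|u_{k,p}\|$.

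(b) *If $x_{k,p}$ is not good, then $\theta_{k,p}>\|u_{k,p}\|^3$, and a further correction gives $\theta_{k,p+1}\le\frac12\theta_{k,p}$.* Here $\|e_k\|^2=O(\theta_{k,p})$. By (20b), $\|u_{k,p}\|^2=O(\theta_{k,p})$, and then $\|u_{k,p}\|^3=O(r_k\theta_{k,p})$ by (20a). Finally, (20c) gives

$$\theta_{k,p+1}\le C(\delta_k+\epsilon_k^2)\,\theta_{k,p}. \tag{23}$$

(c) *A point accepted in Step 4.1 satisfies (22) and $\|e_{k+1}\|\le\frac12\|e_k\|$.* By (12), $\theta_{k,p}\le r_k(\|e_k\|+\|e_{k,p}\|)$. Insert this in (20b) and use $r_k\le\epsilon_k\to0$.

By (8), there is a first index $k_2\ge k_1$ with $\tau\|e_{k_2}\|^2<\Theta_{k_1}$. We prove by induction that every $k\ge k_2$ satisfies

$$\|e_k\|\le\|e_l\|\quad\text{for }k_1\le l\le k. \tag{24}$$

For $k=k_2$ this holds by the choice of $k_2$.

Suppose (24) holds for some $k\ge k_2$, and let $x_{k,p}$ be good. Its $(\theta,f)$-pair is not in $\mathcal F_{k_1}$, because $\theta_{k,p}<\Theta_{k_1}$. By (a) and (24), the point satisfies (21) with $e_l$ in place of $e_k$ for every $l$ with $k_1\le l\le k$. By Lemma 4(i), its pair therefore lies in none of the sets $\mathcal G(x_l)$, and hence not in $\mathcal F_k$. Lemma 4 also shows that the point passes whichever of (5) and (6) applies. Thus a good point is accepted in Step 4.1.

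Consequently, no rejected point is good, and by (b) the loop is not left through Step 4.2. Since the loop is finite, it ends with an acceptance. Now (c) gives (22), as well as (24) for $k+1$.

The superlinear rates follow from (22) and (18a). For exact Lipschitz Hessians,

$$g_k+A_k\bar\lambda_k-H_ke_k=O\big(\|e_k\|^2+\|\lambda_k-\bar\lambda_k\|\,\|e_k\|\big).$$

Hence $\epsilon_k=O(r_k)$, and $r_{k+1}=O(r_k\|e_k\|)=O(r_k^2)$. □

**Remark 1.** The rate remains superlinear if we count linear solves instead of iterations. Take exact Lipschitz Hessians and $\delta_k=r_k$, and let iteration $k$ use $p_k\ge1$ corrections. Then (20a) and (23) give

$$\tau\|e_k\|^2<\theta_{k,p_k-1}\le(Cr_k)^{p_k+1}.$$

So a second correction is needed only if $\|e_k\|=O(r_k^{3/2})$. Moreover, $r_{k+1}\le r_k(Cr_k)^{(p_k+1)/2}$, which also holds for $p_k=0$. Each solve thus accounts for a factor $O(\sqrt{r_k})$.

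## 5 Fast Local Convergence of Barrier Methods

### 5.1 A Line Search Filter Barrier Method

We now add the bounds $x\ge0$ to (1), with multipliers $z$. Let $w=(x,\lambda,z)$, $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, and $W=\nabla^2_{xx}\mathcal L(x,\lambda)$. The barrier function is $\varphi_\mu(x)=f(x)-\mu\sum_i\ln x^{(i)}$.

**Algorithm II**

*Given:* The constants of Section 2; $\kappa_\epsilon>0$, $\kappa_\mu,\kappa_b\in(0,1)$, $\kappa_\Sigma>1$, $\bar\delta\ge0$; exponents with

$$1<\omega<2\nu\le2,\qquad 0<\kappa_c<\nu/\omega; \tag{25}$$

and initial values $\mu>0$ and $w$, with $x,z>0$ satisfying (29). Repeat the following steps.

1. *Test the barrier problem.* If
$$\|g+A\lambda-z\|_\infty\le\kappa_\epsilon\mu,\qquad\|Xz-\mu\mathbf 1\|_\infty\le\kappa_\epsilon\mu,\qquad\|c\|_\infty\le\kappa_\epsilon\mu^\nu, \tag{26}$$
call $w$ *terminal for* $\mu$, replace $\mu$ by $\min\{\kappa_\mu\mu,\mu^\omega\}$, and reset the filter to $\mathcal F_0$.
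2. *Compute the Newton step.* With $\delta=\bar\delta\mu^{\kappa_c}$, solve
$$Wd+Ay-d^z=-(g+A\lambda-z),\qquad A^Td-\delta y=-c,\qquad Zd+Xd^z=\mu\mathbf 1-Xz. \tag{27}$$
If $\begin{bmatrix}W+X^{-1}Z&A\\A^T&-\delta I\end{bmatrix}$ does not have $n$ positive and $m$ negative eigenvalues, modify it first.
3. *Protect the bounds.* Find the largest $\alpha^{\max},\alpha^z\in(0,1]$ with
$$x+\alpha^{\max}d\ge\min\{\kappa_b,\mu\}\,x,\qquad z+\alpha^zd^z\ge\min\{\kappa_b,\mu\}\,z. \tag{28}$$
4. *Line search.* Apply the tests of Section 2 to $x+\alpha d$, with $\varphi_\mu$ in place of $f$ and $\sigma=\nabla\varphi_\mu(x)^Td$, starting from $\alpha=\alpha^{\max}$. On acceptance, move to $(x+\alpha d,\lambda+\alpha y,z+\alpha^zd^z)$. After a rejection, use corrections, backtracking, or restoration. Update the filter.
5. *Safeguard the multipliers.* Change each $z^{(i)}$ by the least amount that achieves
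$$\mu/\kappa_\Sigma\le x^{(i)}z^{(i)}\le\kappa_\Sigma\mu. \tag{29}$$

For $\nu=1$ this is the basic iteration of IPOPT [18, Algorithm A], in exact arithmetic and with stopping tolerance zero. The values proposed there, $\omega=\frac32$ and $\kappa_c=\frac14$, satisfy (25). In [18], the first two tests in (26) are loosened by locally bounded scaling factors, and (4) is used only when $\theta$ is below a fixed level. Neither detail affects the proofs below.

The substantial difference is that [18] regularizes only when it finds the matrix singular. Near a regular solution this corresponds to $\bar\delta=0$. For $\bar\delta>0$ we regularize in every iteration. Note that Algorithm II uses neither (12) nor (13).

### 5.2 Acceptance of Newton Steps

Let $w_*$ be a KKT point, let $\mathcal A=\{i:x_*^{(i)}=0\}$, and let $\mathcal I$ be its complement. These subscripts select components of vectors and rows of $A$. From now on, $P$ is the orthogonal projector onto the null space of $A_{*\mathcal I}$, and

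$$q(z):=PA_{*\mathcal A}^TZ_{\mathcal A}^{-1}\mathbf 1. \tag{30}$$

**Assumptions B.**

- (B1) *$f$ and $c$ have Lipschitz second derivatives near $x_*$.*
- (B2) *$\mathcal A\ne\emptyset$ and $z_{*\mathcal A}>0$.*
- (B3) *$W_*$ is positive definite on $\{d:A_*^Td=0,\ d_{\mathcal A}=0\}$.*
- (B4) *One of the following holds:*
  - (a) *$\bar\delta=0$, and the gradients of the active constraints are linearly independent, that is, $P=0$;*
  - (b) *$\bar\delta>0$, $\nu=1$, and $\|q(z_*)\|_\theta<(1-\gamma_\theta)\kappa_\epsilon$;*
  - (c) *$\bar\delta>0$ and $\nu<1$.*

Case (c) places no condition on the constraints. We discuss case (b) in Section 5.3.

In the next two lemmas, $\mu$ is the parameter of the barrier problem just finished. It is so small that the current parameter is $\mu_+=\mu^\omega$, and $\delta=\bar\delta\mu_+^{\kappa_c}$. The symbols $O$ and $o$ refer to $\mu\to0$ and are uniform in $w$. Define

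$$R:=\|g+A\lambda-z\|+\|c\|+\|Xz\|+\mu_+ .$$

By (26), there is a constant $M_0$ such that $R\le M_0\mu^\nu$ at every point that is terminal for $\mu\le1$.

**Lemma 5.** *Suppose (B1)–(B3) hold, and $\bar\delta>0$ or $P=0$. There is a neighborhood $V$ of $w_*$ with the following property. Let $\mu$ be small, and let $w\in V$ satisfy $x,z>0$ and $R\le M_0\mu^\nu$. Then, for the parameter $\mu_+$, the matrix in Step 2 is not modified and $\alpha^{\max}=\alpha^z=1$. The point $w^+=w+(d,y,d^z)$ is not changed by Step 5, and*

$$\|x-x_*\|+\|d\|=O(R),\qquad\|w^+-w\|=O(\mu^\nu+\mu_+^{1-\kappa_c}), \tag{31a}$$

$$g(x^+)+A(x^+)\lambda^+-z^+=o(\mu_+),\qquad X^+z^+-\mu_+\mathbf 1=o(\mu_+), \tag{31b}$$

$$c(x^+)=\mu_+q(z)+O(\delta R)+o(\mu_+). \tag{31c}$$

**Proof.** On a small neighborhood $V$, the components of $x_{\mathcal I}$ and $z_{\mathcal A}$ are bounded away from zero. Hence $x_{\mathcal A}$ and $z_{\mathcal I}$ are $O(R)$. The equality constrained problem obtained by fixing $x_{\mathcal A}=0$ satisfies (L1) and (L2), and its KKT residual at $(x_{\mathcal I},\lambda)$ is $O(R)$. So (18a) gives $x-x_*=O(R)$.

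*Inertia.* By (B3), there is $\rho>0$ such that $W+\rho(AA^T+I_{\mathcal A})$ is positive definite on a small $V$. Here $I_{\mathcal A}$ is the diagonal matrix with ones in the positions $\mathcal A$ and zeros elsewhere. For small $\mu$ we have $X^{-1}Z\succeq\rho I_{\mathcal A}$, so that $W+X^{-1}Z+\rho AA^T$ is positive definite. This gives the required inertia if $0<\delta\le1/\rho$. It also does so if $\delta=0$ and $A$ has full column rank.

*Size of the step.* Let $N=\|d\|+\|y\|+\|d^z\|$. The last equation in (27) gives

$$x^+_{\mathcal A}=\mu_+Z_{\mathcal A}^{-1}\mathbf 1+O(RN),\qquad z^+_{\mathcal I}=\mu_+X_{\mathcal I}^{-1}\mathbf 1+O(RN). \tag{32}$$

Thus $d_{\mathcal A}$ and $d^z_{\mathcal I}$ are $O(R+RN)$. By the first two equations in (27), the pair $(d_{\mathcal I},y)$ solves (15) with the matrices $W_{\mathcal{II}}$ and $A_{\mathcal I}$ and with

$$a=O(R+RN),\qquad b=-c-A_{\mathcal A}^Td_{\mathcal A}=O(R+RN).$$

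We have $c=A_{*\mathcal I}^T(x-x_*)_{\mathcal I}+A_{*\mathcal A}^Tx_{\mathcal A}+O(R^2)$ and $PA_{*\mathcal I}^T=0$. With (32), this yields

$$Pb=-PA_{*\mathcal A}^Tx_{\mathcal A}^++O(R^2+RN)=-\mu_+q(z)+O(R^2+RN). \tag{33}$$

Let $\bar\delta>0$. By (25), $R/\delta=O(\mu^{\nu-\omega\kappa_c})\to0$, so Lemma 1 applies. The first equation in (27) gives $d^z_{\mathcal A}=O(R+\|d\|+\|y\|)$. Therefore

$$N\le C\big(R+RN+(\mu_++R^2+RN)/\delta\big),$$

and hence $N=O(R+\mu_+/\delta)$. If $\bar\delta=0$ and $P=0$, the matrix of (15) has a bounded inverse on a small $V$, and the same argument gives $N=O(R)$.

In both cases $N\to0$, so $a$ and $b$ are $O(R)$, and so are $d$ and $(I-P)y$. This proves (31a). Since $2\nu>\omega$, we also have

$$R(R+N)=o(\mu_+). \tag{34}$$

*Residuals.* By (27) and Taylor's theorem, both expressions in (31b) are $O(\|d\|N)$, which is $o(\mu_+)$ by (34). Likewise,

$$c(x^+)=\delta y+O(R^2)=\delta Py+O(\delta R)+o(\mu_+).$$

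By (17), (33), and (34), $\delta Py=\mu_+q(z)+o(\mu_+)$. This proves (31c).

*Bounds.* The components of $x^+_{\mathcal I}$ and $z^+_{\mathcal A}$ are bounded, and bounded below by a positive constant. By (31b), the components of $x^+_{\mathcal A}$ and $z^+_{\mathcal I}$ lie between $\mu_+/C$ and $C\mu_+$. Since $x_{\mathcal A}$ and $z_{\mathcal I}$ tend to zero, (28) holds with unit step sizes. Finally, (31b) implies (29) for $\mu_+$. □

The filter accepts these steps for two different reasons. The first step after a reduction of $\mu$ moves the active variables toward their bounds. This lowers the objective by a multiple of $\mu$, which outweighs the quadratic terms behind the Maratos effect. After that step, (31b) shows that only the infeasibility can violate (26). So a further step is taken only if $\theta$ dominates the residual, and then that step reduces $\theta$.

Define $\ell:=1$ in case (B4a), and otherwise

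$$\ell:=1+\Big\lfloor\frac{\nu(\omega-1)}{\omega\kappa_c}\Big\rfloor. \tag{35}$$

**Lemma 6.** *Suppose Assumptions B hold. There is $\varrho>0$ with the following property. If $\mu$ is small and $w^0$ is terminal for $\mu$ with $\|w^0-w_*\|\le2\varrho$, then Algorithm II reaches a point that is terminal for $\mu_+$ in at most $\ell$ iterations. Each of them accepts the full Newton step.*

**Proof.** In case (b), shrink $V$ so that $\|q(z)\|_\theta\le\kappa_q<(1-\gamma_\theta)\kappa_\epsilon$ on $V$. Choose $\varrho$ so that $V$ contains the ball of radius $3\varrho$ around $w_*$.

Generate $w^1,w^2,\dots$ by full Newton steps, until (26) holds for $\mu_+$ or $\ell$ steps have been made. Write $\theta_l$, $R_l$, and $\sigma_l$ for the values at $w^l$, and let $\varphi=\varphi_{\mu_+}$.

*Number of steps.* We have $R_0=O(\mu+\theta_0)$. For $l\ge1$, Lemma 5 gives

$$R_l=O(\mu_++\theta_l),\qquad\theta_l\le\mu_+\|q(z^{l-1})\|_\theta+O(\delta R_{l-1})+o(\mu_+). \tag{36}$$

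Thus $R_l=o(\mu^\nu)$, and $w^l\in V$ by (31a), so Lemma 5 applies at each of these points in turn. By (31b), the first two tests in (26) hold for $l\ge1$.

If $\ell$ steps are made, then (36) yields

$$\theta_\ell\le\mu_+\|q(z^{\ell-1})\|_\theta+O(\delta^\ell\mu^\nu)+o(\mu_+).$$

By the choice of $\ell$, we have $\delta^\ell\mu^\nu=o(\mu_+^\nu)$. So the third test in (26) holds at $w^\ell$ in each of the cases (a)–(c). It remains to show that the line search accepts all these points.

*Function values.* All components of all $x^l$ lie between $\mu_+/C$ and $C$. For $l=0$ this follows from (29). Hence

$$\varphi(x^l)=f(x^l)+O(\mu_+|\ln\mu_+|)=f(x^l)+o(\mu).$$

Using $g_*=z_*-A_*\lambda_*$, $z_*^Tx_*=0$, and $\|x^l-x_*\|^2=o(\mu_+)$, we obtain

$$\varphi(x^l)-f_*=z_*^Tx^l-\lambda_*^Tc(x^l)+o(\mu). \tag{37}$$

By (B2), (29), and (31b),

$$z_*^Tx^0\ge\mu/C,\qquad z_*^Tx^l=O(\mu_+)\quad\text{for }l\ge1. \tag{38}$$

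The componentwise ratios of $x^{l+1}$ to $x^l$ are positive and bounded, so the barrier term contributes $O(\mu_+)$ to the slope. Therefore

$$\sigma_l=f(x^{l+1})-f(x^l)+O(\mu_+)=O(R_l). \tag{39}$$

*Later steps.* Suppose a step is taken from $w^l$ with $l\ge1$, which can only happen in cases (b) and (c). Then the third test in (26) has failed, so $\theta_l>\kappa_\epsilon\mu_+^\nu$ and $R_l=O(\theta_l)$. By (39) and $s_f>s_\theta$, the switching condition (4) does not hold.

By (36), we have $\theta_{l+1}\le(\kappa_q/\kappa_\epsilon+o(1))\theta_l$ in case (b), and $\theta_{l+1}=o(\theta_l)$ in case (c). In both cases,

$$\theta_{l+1}<(1-\gamma_\theta)\theta_l. \tag{40}$$

So $x^{l+1}$ satisfies (6), and its $(\theta,\varphi)$-pair lies outside $\mathcal G(x^1),\dots,\mathcal G(x^l)$.

*Comparison with the first point.* By (36) and (40), we have $\theta_l\le\theta_1=o(\mu+\theta_0)$ for all $l\ge1$. Suppose $\theta_l\ge(1-\gamma_\theta)\theta_0$. Then both $\theta_0$ and $\theta_l$ are $o(\mu)$, and (37) and (38) give

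$$\varphi(x^0)-\gamma_f\theta_0-\varphi(x^l)\ge\mu/C-o(\mu)>0.$$

So the pair of $x^l$ lies outside $\mathcal G(x^0)$. It also lies outside $\mathcal F_0$, because $\theta_l\to0$. Hence the filter rejects none of the points, and $x^1$ satisfies (6).

*Armijo condition for the first step.* Suppose (4) holds at $w^0$. By (39), $\sigma_0=O(\mu+\theta_0)$, and $s_f>s_\theta$ gives $\theta_0=o(\mu)$. Then also $\theta_1=o(\mu)$. By (37)–(39), both $\sigma_0$ and $\varphi(x^1)-\varphi(x^0)$ equal $-z_*^Tx^0+o(\mu)$. Since $\eta_f<1$ and $z_*^Tx^0\ge\mu/C$, condition (5) holds. □

**Theorem 2.** *Suppose Assumptions B hold. There are $\varrho,\bar\mu>0$ such that the following is true once Algorithm II produces a point within distance $\varrho$ of $w_*$ that is terminal for some $\mu\le\bar\mu$.*

- (i) *Every later iteration takes the full primal-dual Newton step. No inertia correction, second order correction, backtracking, or restoration occurs.*
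- (ii) *Every later barrier problem takes at most $\ell$ iterations.*
- (iii) *The iterates converge to a KKT point with primal part $x_*$, and the primal iterates converge with R-order at least $\omega^{1/\ell}$. If $\nu=1$, the primal terminal points converge with Q-order $\omega$.*

*In particular, if $w_*$ is a limit point of the sequence of terminal points, then (i)–(iii) hold and the whole sequence converges to $w_*$.*

**Proof.** By Lemma 6 and (31a), the iterates move by $O(\mu^\nu+\mu^{\omega(1-\kappa_c)})$ during the barrier problem that follows $\mu$. The sum of these bounds over $\mu,\mu^\omega,\mu^{\omega^2},\dots$ is less than $\varrho$ if $\bar\mu$ is small. By induction, all later terminal points lie within $2\varrho$ of $w_*$, and Lemma 6 applies to each of them. This proves (i) and (ii) and shows that the iterates converge. By (26), the limit is a KKT point.

By (31a), we have $\|x-x_*\|=O(\mu^\nu)$ from the terminal point for $\mu$ onward. Together with (ii), this gives the R-order. At that terminal point, (29) and (B2) also give $\|x-x_*\|\ge\|x_{\mathcal A}\|\ge\mu/C$. For $\nu=1$ the error is therefore of exact order $\mu$, which gives the Q-order. The last assertion follows because a convergent sequence has only one limit point. □

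With the exponents of [18], each barrier problem thus takes one iteration in case (a) and at most two in case (b). For $\frac13<\kappa_c<\frac23$, one iteration suffices in case (b) as well. In contrast to Theorem 1 and to [16], convergence of the iterates is a conclusion here.

### 5.3 Scope of the Assumptions

For $y$ in the null space of $A_{*\mathcal I}$ and small $t$, the pair $(\lambda_*+ty,\,z_*+tA_*y)$ is again a multiplier. So $q(z_*)$ is the gradient of $\sum_{i\in\mathcal A}\ln z^{(i)}$ along the multiplier set. It vanishes at the analytic center of that set, if there is one. It also vanishes whenever the bound multipliers are unique, however degenerate the equality constraints are.

The bound in (B4b) cannot simply be dropped.

**Proposition 1.** *Suppose (B1)–(B3) hold, $\bar\delta>0$, and $\nu=1$. If the iterates converge to $w_*$, the barrier parameter tends to zero, and eventually all steps are full Newton steps, then*

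$$\min\{\|v\|_\infty:Pv=q(z_*)\}\le\kappa_\epsilon .$$

*For $m=1$, the bound in (B4b) is therefore sharp up to the factor $1-\gamma_\theta$.*

**Proof.** By (31b) and (31c), a full step from a point with $R\le M_0\mu$ leads to a point with $R=o(\mu)$. Hence Lemma 5 applies in all late iterations. At the terminal point for $\mu_+$, (31a) and (31b) give

$$Pc(x)=PA_{*\mathcal A}^Tx_{\mathcal A}+O(\mu^2)=\mu_+q(z)+o(\mu_+).$$

By (26), $\|c(x)\|_\infty\le\kappa_\epsilon\mu_+$. Any limit point $v$ of the vectors $c(x)/\mu_+$ thus satisfies $Pv=q(z_*)$ and $\|v\|_\infty\le\kappa_\epsilon$. □

**Remark 2.** Case (b) includes complementarity constraints $x^{(i)}x^{(j)}=0$ for disjoint index pairs, without any relaxation. Delete these constraints, fix $x_{\mathcal A}=0$, and suppose that the resulting problem satisfies linear independence and second order sufficiency at $x_*$. Suppose also that the multiplier $\hat z^{(i)}$ of a fixed variable is positive, unless that variable is paired with some $x_*^{(j)}>0$.

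Give every product constraint the multiplier $t$. Their Hessians vanish on the subspace in (B3), and $P$ is the coordinate projector onto these constraints. The nonzero entries of $q(z_*)$ are

$$\frac{x_*^{(j)}}{\hat z^{(i)}+t\,x_*^{(j)}}.$$

Hence (B2), (B3), and the bound in (B4b) hold for all large $t$, and Theorem 2 applies near each such multiplier. For related results on unglobalized SQP steps and on a relaxed barrier method, see [4] and [11].

**Remark 3.** Regularization is needed in the degenerate case: for the constraint $(x^{(1)}-1)^2=0$, an unregularized Newton step only halves $x^{(1)}-1$. Strict complementarity is needed too: for $\min\frac12x^2$ subject to $x\ge0$, a Newton step from a point with $z=x$ gives $z^+=x^+\ge x/2$.

The requirement $\mathcal A\ne\emptyset$ can always be met. It suffices to append a variable $x^{(n+1)}\ge0$ and add it to the objective, which changes neither $q$ nor the other assumptions.

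## 6 Conclusions

Near a second order sufficient KKT point, a filter on objective and infeasibility is compatible with superlinear convergence even when no constraint qualification holds. For equality constraints, this is achieved by a dual regularization together with repeated second order corrections. For the barrier method with exact Hessians, strict complementarity, and an active bound, the reduction of the barrier parameter already prevents the Maratos effect in each of the cases in (B4).

We have not studied the global convergence of the regularized methods. Also open is the behavior of the unregularized barrier iteration when the active bounds are dependent, and that of the barrier iteration with quasi-Newton matrices.

## References

[1] R. H. Byrd, G. Liu, and J. Nocedal. On the local behavior of an interior point method for nonlinear programming. In *Numerical Analysis 1997*, pages 37–56. Addison Wesley Longman, 1998.

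[2] D. Fernández and M. Solodov. Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. *Mathematical Programming*, 125:47–73, 2010.

[3] R. Fletcher and S. Leyffer. Nonlinear programming without a penalty function. *Mathematical Programming*, 91:239–269, 2002.

[4] R. Fletcher, S. Leyffer, D. Ralph, and S. Scholtes. Local convergence of SQP methods for mathematical programs with equilibrium constraints. *SIAM Journal on Optimization*, 17:259–286, 2006.

[5] P. E. Gill, V. Kungurtsev, and D. P. Robinson. A stabilized SQP method: superlinear convergence. *Mathematical Programming*, 163:369–410, 2017.

[6] N. I. M. Gould, D. Orban, A. Sartenaer, and Ph. L. Toint. Superlinear convergence of primal-dual interior point algorithms for nonlinear programming. *SIAM Journal on Optimization*, 11:974–1002, 2001.

[7] W. W. Hager. Stabilized sequential quadratic programming. *Computational Optimization and Applications*, 12:253–273, 1999.

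[8] P. Heeman and A. Forsgren. On the asymptotic behavior of a higher-order extrapolation primal-dual interior-point method for nonlinear programming. arXiv:2507.01866, 2025.

[9] A. F. Izmailov and M. V. Solodov. Stabilized SQP revisited. *Mathematical Programming*, 133:93–120, 2012.

[10] A. F. Izmailov, M. V. Solodov, and E. I. Uskov. Globalizing stabilized sequential quadratic programming method by smooth primal-dual exact penalty function. *Journal of Optimization Theory and Applications*, 169:148–178, 2016.

[11] A. U. Raghunathan and L. T. Biegler. An interior point method for mathematical programs with complementarity constraints (MPCCs). *SIAM Journal on Optimization*, 15:720–750, 2005.

[12] C. Shen, S. Leyffer, and R. Fletcher. A nonmonotone filter method for nonlinear optimization. *Computational Optimization and Applications*, 52:583–607, 2012.

[13] C. Shen, L.-H. Zhang, and W. Liu. A stabilized filter SQP algorithm for nonlinear programming. *Journal of Global Optimization*, 65:677–708, 2016.

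[14] S. Ulbrich. On the superlinear local convergence of a filter-SQP method. *Mathematical Programming*, 100:217–245, 2004.

[15] L. N. Vicente and S. J. Wright. Local convergence of a primal-dual method for degenerate nonlinear programming. *Computational Optimization and Applications*, 22:311–328, 2002.

[16] A. Wächter and L. T. Biegler. Line search filter methods for nonlinear programming: Local convergence. *SIAM Journal on Optimization*, 16:32–48, 2005.

[17] A. Wächter and L. T. Biegler. Line search filter methods for nonlinear programming: Motivation and global convergence. *SIAM Journal on Optimization*, 16:1–31, 2005.

[18] A. Wächter and L. T. Biegler. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Mathematical Programming*, 106:25–57, 2006.

[19] S. J. Wright. Superlinear convergence of a stabilized SQP method to a degenerate solution. *Computational Optimization and Applications*, 11:253–275, 1998.

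[20] Y. Wu, Y. Wang, and Y. Hu. On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313, 2026.

[21] H. Yamashita and H. Yabe. Quadratic convergence of a primal-dual interior point method for degenerate nonlinear optimization problems. *Computational Optimization and Applications*, 31:123–143, 2005.
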